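\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\pr}{pr}

\title[Poincar\'e--Bendixson with grazing]{The Poincar\'e--Bendixson Theorem for Typical Invertible Planar Hybrid Systems with Grazing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Poincar\'e--Bendixson theorem can fail for a planar hybrid system whose flow grazes the impact surface, even if no two trajectories merge. We show that such failures are exceptional. We consider smooth systems whose resets land off the impact surface, and compact limit sets without equilibria near which the return map is injective and the reset is transverse to the flow. For a $C^\infty$-generic vector field, every such limit set is a periodic orbit. The impact surface may have any number of components and tangencies, the returns may reverse orientation, and no contraction is assumed. We also prove a version in measure. If the tangencies have finite order and the returns preserve orientation, then for almost every member of any monotone family of resets, every such limit set is a periodic orbit or a Kronecker torus.
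\end{abstract}

\maketitle

\section{Introduction}

The theorem of Poincar\'e and Bendixson \cite{Ben,Perko} says that a compact limit set of a planar flow is a periodic orbit unless it contains an equilibrium. It owes much of its usefulness to the fact that nothing has to be known about the orbits inside a trapping region.

A hybrid system follows a flow until it meets an impact surface, and is then reset. Poincar\'e--Bendixson theorems for special classes of such systems were given in \cite{MS,SSJL}. Clark, Bloch and Colombo \cite{CBC} proved one for injective resets, assuming that the impact surface meets the trapping region in a single arc and that the flow is transverse to this arc and to its image. Systems on directed graphs were treated in \cite{CB}. Two counterexamples accompany the theorem of \cite{CBC}: a Kronecker flow, and a system whose return map is the logistic map. This raises the question of which restrictions are needed for a typical system.

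The difficult restriction to remove is transversality to the impact surface. A quadratic tangency survives perturbation. It gives the return map a jump, with a square-root singularity on one side \cite{DGS}, and it can produce Cantor limit sets. With several tangencies, an injective return map is a nonlinear interval exchange with gaps, possibly with flips. The combinatorics of interval exchanges with gaps or flat pieces is studied in \cite{FSU,MP}.

Typical periodicity is known for two main classes of such maps. The first consists of circle maps with a gap, a flat piece or a critical point \cite{Keener,Veerman,Sw}, where a rotation number is available. The second consists of piecewise contractions \cite{NPR,GaP}, which exclude the infinite derivative created by grazing. Flips are a further obstacle. The monotone perturbation behind Peixoto's theorem \cite{Peixoto} does not apply to non-orientable recurrence \cite{Gut}, and the smooth closing theorem of \cite{GuP} for that situation again assumes contraction.

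In this work we remove the restrictions on the impact surface for typical smooth systems, without rotation numbers or contraction. We consider compact limit sets that contain no equilibrium and are \emph{invertible}: near them, the return map is injective and the reset is transverse to the flow. We prove two theorems.
\begin{itemize}
\item Fix any smooth impact surface and any smooth reset that lands off it. For a $C^\infty$-generic vector field, every such limit set is a periodic orbit (Theorem \ref{th:generic}). Flips are allowed.
\item Fix a vector field with tangencies of finite order, and a monotone family of resets with orientation-preserving returns. For almost every parameter, every such limit set is a periodic orbit or a Kronecker torus (Theorem \ref{th:ae}). The exceptional set can be uncountable.
\end{itemize}
Thus, for a generic system, loss of invertibility is the only obstruction to the Poincar\'e--Bendixson theorem. We do not treat non-invertible limit sets or limit sets with equilibria, and we do not prove the almost-everywhere statement in the presence of flips.

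The proofs run time backwards. The inverse of a square root is a square, and a grazing orbit casts a shadow on the impact surface that no trajectory reaches. Filling in the shadows turns the inverse of the discontinuous return map into a \emph{smooth} multimodal interval map. This makes two deep results available: the density of hyperbolicity of Kozlovski, Shen and van Strien \cite{KSS}, and the real bounds of van Strien and Vargas \cite{SV}. The idea of extending the inverse across the gaps appears in \cite{NPR}, where the extension is an expanding Markov map. Our parameter estimate uses cross-ratios in the way that \'Swi\k{a}tek \cite{Sw} introduced for circle maps.

Section \ref{sec:hds} fixes the setting. Section \ref{sec:limit} constructs the backward map near a limit set. Section \ref{sec:pb} proves the two main theorems. Section \ref{sec:stab} concerns the stability and the number of periodic orbits. Section \ref{sec:app} applies the results to a particle moving among obstacles. Appendix \ref{app} states the results that we quote.

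\section{Hybrid Dynamical Systems}\label{sec:hds}

Smooth means $C^\infty$.

\begin{definition}
A planar \emph{hybrid dynamical system} is a $4$-tuple $(\X,S,f,\Delta)$ such that
\begin{enumerate}
\item[(H.1)] $\X\subset\R^2$ is open;
\item[(H.2)] $f$ is a smooth vector field on $\X$, with local flow $\varphi_t$;
\item[(H.3)] $S=H^{-1}(0)$, where $H:\X\to\R$ is smooth and $dH\neq0$ on $S$;
\item[(H.4)] $\Delta:S\to\X\setminus S$ is smooth.
\end{enumerate}
\end{definition}

Neither $\X$ nor $S$ has to be connected, so systems with several modes are included. A trajectory follows $\varphi_t$ until it meets $S$ at a point $z$, tangentially or not, and then restarts at $\Delta(z)$. Put
\[
\Theta(z,t)=\varphi_t(\Delta(z)).
\]
Let $\tau(z)$ be the first $t>0$ with $\Theta(z,t)\in S$, if there is one. The \emph{return map} is $P(z)=\Theta(z,\tau(z))$. The orbit segment from $\Delta(z)$ to $P(z)$ is the \emph{flight} of $z$.

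A \emph{tangency point} is a point of $S$ at which $f$ is nonzero and tangent to $S$. We shall use the condition
\begin{enumerate}
\item[(H.5)] if $p\in S$ and $f(p)\ne0$, then $t\mapsto H(\varphi_t(p))$ vanishes to finite order at $0$.
\end{enumerate}
It holds if $f$ and $H$ are analytic and $S$ contains no orbit segment. It also holds for generic $f$, because then $dH(f)|_S$ has only simple zeros.

Let $\omega_H(x)$ be the $\omega$-limit set of the trajectory of $x$. Let $K(x)\subset S$ be the set of subsequential limits of its impact points $z_0,z_1,\dots$, with $K(x)=\emptyset$ if there are finitely many impacts. We study trajectories that satisfy:
\begin{enumerate}
\item[(C.1)] the trajectory stays in a compact subset of $\X$, and $\omega_H(x)$ contains no zero of $f$;
\item[(C.2)] $K(x)$ has a neighborhood in $S$ on which $P$ is injective where defined, and on which $\Delta$ is \emph{transverse}, that is, $\det\big(f(\Delta(z)),\Delta'(z)\big)\neq0$.
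\end{enumerate}
For instance, (C.2) holds for every trajectory if $\Delta$ is injective and transverse and no orbit returns to $\Delta(S)$ before meeting $S$.

\begin{definition}
A \emph{cycle} is a periodic orbit of $P$. A cycle of period $q$ is \emph{stable} if it contains no tangency point and $|(P^q)'|<1$ on it. A \emph{periodic orbit} is a closed orbit of $f$, or the union of the flights of a cycle. We call $\omega_H(x)$ a \emph{Kronecker torus} if $K(x)$ is a finite union of circles that $P$ permutes cyclically, and the return map to one of them is conjugate to an irrational rotation.
\end{definition}

If a trajectory satisfying (C.1) has finitely many impacts, Theorem \ref{th:classical} shows that $\omega_H(x)$ is a periodic orbit. The same is clear if an impact point is repeated. So only trajectories with infinitely many distinct impact points need attention.

\section{Properties of Hybrid Limit Sets}\label{sec:limit}

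In this section we assume (H.1)--(H.5). Let $p\in S$ with $f(p)\neq0$, and let $u$ be a local first integral with $du\ne0$ and $u(p)=0$. By (H.5), $u|_S$ vanishes to finite order at $p$. Hence tangency points can accumulate only at zeros of $f$, and nonconstant orbits meet $S$ at isolated times. Moreover:
\begin{enumerate}
\item[($*$)] each short half-arc of $S$ at $p$ lies on one side of the local orbit of $p$, and every orbit that passes close enough to $p$ on that side crosses it transversally.
\end{enumerate}

\begin{definition}
Let $Z$ be an infinite subset of the domain of $P$, and let $K$ be its set of accumulation points. We call $Z$ \emph{admissible} if
\begin{enumerate}
\item $P(Z)$ and $Z$ differ by a finite set;
\item some compact set $F\subset\X$ without zeros of $f$ contains all but finitely many points of $Z$, together with their flights;
\item $P$ is injective and $\Delta$ is transverse on a neighborhood of $K$.
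\end{enumerate}
\end{definition}

Under (C.1), the flight times are bounded below, by (H.4) and compactness. So if a trajectory satisfies (C.1) and (C.2) and has infinitely many distinct impact points, these form an admissible set, and $K=K(x)$.

\begin{lemma}\label{le:flights}
Let $Z$ be admissible.
\begin{enumerate}
\item[(a)] Suppose that $z_n'\in Z$ tends to $z'\in K$, that $0\le r<\liminf\tau(z_n')$, and that $\Theta(z',r)=\Delta(z)$ for some $z\in K$. Then $r=0$ and $z=z'$.
\item[(b)] $\tau$ is bounded on $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Delta$ is transverse at $z$, there are $w_n\to z$ in $S$ and $r_n\to r$ with $\Theta(z_n',r_n)=\Delta(w_n)$. For large $n$, the orbit segment between $\Delta(z_n')$ and $\Delta(w_n)$ misses $S$. Thus $P(w_n)=P(z_n')$ and $\tau(w_n)=\tau(z_n')-r_n$. Injectivity gives $w_n=z_n'$, and then $r_n=0$.

(b) Suppose that $z_n'\to z'\in K$ and $\tau(z_n')\to\infty$. The forward $f$-orbit of $y=\Delta(z')$ stays in $F$. It never crosses $S$ transversally, since nearby orbits would then meet $S$ in bounded time. By Theorem \ref{th:classical}, its limit set is a closed orbit $\gamma$. By (a), $y\notin\gamma$. So the orbit spirals towards $\gamma$ from one side, and $\gamma$ has arbitrarily thin, open, forward invariant collars on that side.

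By ($*$), $S$ cannot accumulate on $\gamma$ from that side, so one of these collars misses $S$. For large $n$, the orbit of $\Delta(z_n')$ enters this collar before time $\tau(z_n')$. It then never meets $S$, a contradiction.
\end{proof}

Fix countable dense subsets of $S$ and of $\R$, and call their points \emph{rational}. Let $\pr:S\times\R\to S$ be the projection.

\begin{definition}
Let $N\subset S\times\R$ be a finite union of compact boxes with rational corners. Let $V\subset S$ be a finite union of circles and of compact arcs with rational endpoints. The pair $(N,V)$ is a \emph{chart} if $\Theta$ is defined and injective on $N$, is a local diffeomorphism at every point of $N$, and $V\subset\Theta(\Int N)$. Its \emph{backward map} is
\[
g=\pr\circ(\Theta|_N)^{-1}:V\to S .
\]
The chart has \emph{interval type} if $V\cup\pr N$ contains no circle. In that case we identify a neighborhood of $V\cup\pr N$ with an open subset of $(0,1)$.
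\end{definition}

There are countably many pairs $(N,V)$, and for each of them being a chart is an open condition on $(f,\Delta)$. The map $g$ is the restriction to $S$ of a first integral with nonzero differential. So $g$ is smooth near $V$, its critical points are the tangency points, and they have finite order.

\begin{proposition}\label{pr:model}
Let $Z$ be admissible. There are a chart $(N,V)$ with $K\subset\Int V$ and $g(K)=K$, and a finite disjoint union $D$ of compact arcs and circles with $K\subset D\subset V$, such that:
\begin{enumerate}
\item[(a)] all but finitely many $z\in Z$ lie in $\Int D$ and satisfy $g(P(z))=z$;
\item[(b)] $P\circ g$ is the identity on $\Int D$, so that $g$ is injective there;
\item[(c)] every endpoint of $D$ is rational or lies on the forward orbit of a tangency point;
\item[(d)] if $e\in K$ is an endpoint of $D$, then $g(e)$ is a critical value of $g:V\to S$.
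\end{enumerate}
The set $\pr N$ can be taken inside any given neighborhood of $K$. If $K$ contains no circle, the chart can be taken of interval type.
\end{proposition}

\begin{proof}
Let $\hat K$ be the set of accumulation points of $\{(z,\tau(z)):z\in Z\}$. It is compact by Lemma \ref{le:flights}(b), and admissibility gives $\pr\hat K=K=\Theta(\hat K)$. Put
\[
L=\{(z,s):0\le s\le t\text{ for some }(z,t)\in\hat K\}.
\]
This set is compact, and $\Theta$ is a local diffeomorphism at its points because $\Delta$ is transverse on $K$.

The map $\Theta$ is injective on $L$. Indeed, suppose that $\Theta(z,s)=\Theta(z',s')$, where $s\le s'\le t'$ and $(z',t')\in\hat K$. Then $\Theta(z',s'-s)=\Delta(z)\notin S$, so $s'-s<t'$. Lemma \ref{le:flights}(a) gives $(z,s)=(z',s')$.

It follows that $\Theta$ is an injective local diffeomorphism on a small neighborhood $N$ of $L$. Choose a small neighborhood $V\subset\Theta(\Int N)$ of $\Theta(L)\cap S$ in $S$, every component of which meets $\Theta(L)$. We obtain a chart with $g(K)=K$. A limit of flights cannot cross $S$ transversally before it ends. So $\Theta(L)\cap S$ consists of $K$ and finitely many tangency points. This proves the last two assertions of the proposition.

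For $w\in V$, write $(\Theta|_N)^{-1}(w)=(g(w),t(w))$. By (H.4), $t$ does not vanish, so $t>0$ on $V$. Let $\Gamma_w$ be the orbit segment $\Theta(g(w),s)$, $0\le s\le t(w)$. Define
\begin{align*}
A&=\{w\in V:\Gamma_w\text{ meets }S\text{ only at time }t(w)\},\\
T&=\{w\in V:\Gamma_w\text{ contains a tangency point}\}.
\end{align*}
Then $P\circ g$ is the identity on $A$. The segments $\Gamma_w$ have bounded duration and fill a compact set without zeros of $f$, so $T$ is finite. On $V\setminus T$, membership in $A$ is locally constant, because all intersections of $\Gamma_w$ with $S$ are transverse.

Let $D$ be the closure of $A\setminus T$. It is a finite union of arcs and circles with endpoints in $T\cup\partial V$, which gives (c). For all but finitely many $z\in Z$ we have $(z,\tau(z))\in N$ and $P(z)\in V$, hence $P(z)\in A$ and $g(P(z))=z$. This gives (a), and also $K\subset D$.

For (b), let $w\in T\cap\Int D$. A punctured neighborhood of $w$ lies in $A$. So $g$ is injective on it, and is therefore monotone near $w$. Thus segments $\Gamma_{w'}$ with $w'\in A$ approach $\Gamma_w$ from both sides. By ($*$), $\Gamma_w$ cannot meet $S$ before its end. Hence $w\in A$.

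For (d), note that $e\in\Int V$, so $e\in T$. The segment $\Gamma_e\subset\Theta(L)$ contains a tangency point $p$. Then $p\in V$ and $g(p)=g(e)$.
\end{proof}

A point of $D$ is \emph{recurrent} if all its $g$-iterates lie in $D$ and it belongs to its own $\omega$-limit set. Periodic points are recurrent.

\begin{proposition}\label{pr:alt}
In the setting of Proposition \ref{pr:model}, at least one of the following holds.
\begin{enumerate}
\item[(i)] $K$ contains a circle. In this case $g$ permutes the circles of $K$ homeomorphically, with inverse $P$.
\item[(ii)] $K\cap\Int D$ contains a cycle, which is also a periodic orbit of $g$.
\item[(iii)] $K$ contains no circle, and contains a recurrent endpoint of $D$.
\end{enumerate}
\end{proposition}

\begin{proof}
There are finitely many circles in $K$, and they lie in $\Int D$. So the statement in (i) follows from Proposition \ref{pr:model}(b).

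Suppose that $K$ contains no circle, and take the chart of interval type. Let $M\subset K$ be a minimal set of $g$. If $M$ contains an endpoint of $D$, we have (iii). If $M\subset\Int D$ is finite, we have (ii). It remains to exclude an infinite $M\subset\Int D$.

Since $g(M)=M$ and $g$ is injective on $\Int D$, a point $w\in\Int D$ lies in $M$ if and only if $g(w)$ does. Call the components of $(0,1)\setminus M$ gaps. Let $y_0=\max M$, let $J_0=(y_0,1)$, and put $y_k=g^k(y_0)$. Inductively, $g$ sends the germ of $J_k$ at $y_k$ to the germ of a gap $J_{k+1}$ at $y_{k+1}$. The points $y_k$ are distinct, so each gap occurs at most twice, and $|J_k|\to0$.

For large $k$ we therefore have $\overline{J_k}\subset\Int D$ and $g(J_k)=J_{k+1}$. From then on the gaps are distinct, since one repetition would force infinitely many. Extend $g$ to a map $G$ of the class $\mathcal G$ of Appendix \ref{app}. Then $J_k$ is a wandering interval of $G$, contrary to Theorem \ref{th:wander}.
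\end{proof}

\begin{lemma}\label{le:traj}
Suppose that the admissible set $Z$ consists of the impact points of the trajectory of $x$. In case (i), $\omega_H(x)$ is a Kronecker torus. In case (ii), suppose that the cycle is hyperbolic for $g$ and contains no critical point. Then it is stable, and $\omega_H(x)$ is the union of its flights.
\end{lemma}

\begin{proof}
A circle in $K$ is open in $S$, so it contains some $z_n$. All later impacts lie on the images of this circle, and $K$ is their union. The return map is a circle homeomorphism with a dense orbit, so it is conjugate to an irrational rotation.

In case (ii), let $M$ be the cycle. Choose $n_0$ with $g(z_{n+1})=z_n$ for $n\ge n_0$. Suppose that $M$ attracts under $g$. It then has arbitrarily small $g$-invariant neighborhoods. Each contains $z_n$ for some $n>n_0$, and hence contains $z_{n_0}$. So $z_{n_0}\in M$, which is impossible because $Z$ is infinite. Therefore $M$ repels under $g$, and attracts under the local inverse $P$. The trajectory enters its basin and converges to it.
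\end{proof}

\section{Poincar\'e--Bendixson Theorems for Typical Planar Hybrid Systems}\label{sec:pb}

\subsection{Preliminary results for discrete dynamical systems}

We must exclude recurrent endpoints. We do this first in the sense of category, and then in the sense of measure.

\begin{lemma}\label{le:generic}
Let $V\subset(0,1)$ be a finite union of compact intervals. For $g$ in a residual subset of $C^\infty(V,(0,1))$, every periodic orbit is hyperbolic and no critical value is recurrent in $V$.
\end{lemma}

\begin{proof}
Consider the smooth maps $G:[0,1]\to(0,1)$ whose critical points all lie in basins of hyperbolic attracting periodic orbits. They form an open set, which is dense by Theorem \ref{th:kss}. Restriction to $V$ is continuous, open and surjective. So for an open dense set of $g$, every recurrent critical value is periodic.

The existence of a non-hyperbolic orbit of period $q$ imposes one more independent equation than there are points involved. The same is true of an orbit of period $q$ through a critical value. By the multijet transversality theorem, a generic $g$ has neither, for any $q$.
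\end{proof}

\begin{theorem}\label{th:discrete}
Let $D\subset(0,1)$ be a finite union of disjoint nondegenerate compact intervals, and let $\Lambda$ be a compact interval. Let $g_\lambda(x)\in(0,1)$ be smooth near $\Lambda\times D$. Assume that on $\Lambda\times D$
\[
\partial_\lambda g_\lambda(x)>0,\qquad g_\lambda'(x)=m(\lambda,x)\,v(x),
\]
where $m>0$ and $v\ge0$ are smooth and the zeros of $v$ have finite order. Then for almost every $\lambda\in\Lambda$:
\begin{enumerate}
\item[(a)] every periodic orbit of $g_\lambda$ in $D$ is hyperbolic and contains no critical point;
\item[(b)] if $g_\lambda$ is injective on $\Int D$, then no endpoint of $D$ is recurrent.
\end{enumerate}
\end{theorem}

Let $E$ be the finite set formed by the endpoints of $D$ and the zeros of $v$. We say that $g_\lambda$ has a \emph{connection} if $g_\lambda^k(s)\in E$ for some $s\in E$ and $k\ge1$.

In the next three lemmas, $0$ is an interior point of $\Lambda$, and $g=g_0$ is injective on $\Int D$ and has no connection. We suppose that a right endpoint $e$ of $D$ is recurrent, and write $x_k=g^k(e)$. We fix an extension $G\in\mathcal G$ of $g|_D$. Nice intervals and return domains, defined in Appendix \ref{app}, refer to $G$. For $p_1<p_2<p_3<p_4$, put
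\[
[p_1,p_2,p_3,p_4]=\frac{p_2-p_1}{p_3-p_1}\cdot\frac{p_4-p_3}{p_4-p_2}.
\]
Both factors lie in $(0,1)$ and decrease with $p_3$. The first lemma is standard \cite{Sw,dMvS}.

\begin{lemma}\label{le:dist}
There is $C\ge1$ such that, within any component of $D$:
\begin{enumerate}
\item[(a)] $|g(J)|/|g(J')|\le C|J|/|J'|$ for all intervals $J\subset J'$;
\item[(b)] if there is no critical point in the closed interval from $p_1$ to $p_4$, then
\[
[g(p_1),g(p_2),g(p_3),g(p_4)]\le e^{C(p_3-p_2)}\,[p_1,p_2,p_3,p_4].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g'$ is comparable to the absolute value of a polynomial. So its maximum on any interval is at most a constant times its mean. This is (a).

The logarithm of the quotient of the two cross-ratios in (b) equals
\[
\int_{p_2}^{p_3}\!\!\int_{p_1}^{p_4}\sigma_g(x,y)\,dx\,dy,\qquad
\sigma_g(x,y)=\frac{g'(x)g'(y)}{(g(x)-g(y))^2}-\frac1{(x-y)^2}.
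\]
The function $\sigma_g$ extends continuously to all points except $(s,s)$ with $s$ critical. On either side of such an $s$ we have $g=g(s)\pm\phi^\ell$, where $\phi$ is a smooth local coordinate, positive on that side. Then
\[
\sigma_g(x,y)=\phi'(x)\phi'(y)\,\sigma_{t^\ell}(\phi(x),\phi(y))+\sigma_\phi(x,y).
\]
The last term is bounded, and $\sigma_{t^\ell}\le0$ by the arithmetic--geometric mean inequality. So the integrand has a uniform upper bound.
\end{proof}

\begin{lemma}\label{le:space}
There is $\rho>0$ with the following property. There are arbitrarily small nice intervals $I=(a,b)$ containing $e$ such that the first return $x_n$ of $e$ to $I$ satisfies
\[
x_n<e,\qquad x_n-a\ge\rho\,(e-x_n).
\]
\end{lemma}

\begin{proof}
The point $e$ is not periodic, because there is no connection. It is not solenoidal either. Otherwise it would lie in a cycle of intervals, of period $r$ say, all shorter than the distances between the components of $D$. Then $x_k$ and $x_{k+r}$ would lie in the same component for every $k$. Since $g$ increases on each component, the sequence $(x_{jr})_j$ would be monotone. The limit set of $e$ would then be a periodic orbit, which is false.

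Theorem \ref{th:bounds} now gives $\xi>0$ and arbitrarily small nice intervals $I_0=(\beta_0,b)\ni e$ whose return domains are all $\xi$-well inside $I_0$. We take $I_0$ so small that $I_0\cap D=(\beta_0,e]$.

We claim that at most $\nu=1+\#E$ return domains meet the orbit of $e$. Let $J$ be such a domain, with return time $r$. For $0\le i<r$, let $J_i$ be the entry domain containing $G^i(J)$, and put $J_r=I_0$. Let $k\le r$ be the least index for which $J_k$ contains an endpoint of $D$. For $i<k$, the interval $J_i$ meets $D$ and contains no endpoint. So it lies in $\Int D$, and $g$ maps it onto $J_{i+1}$. By injectivity,
\[
J_i=(g|_{\Int D})^{-1}(J_{i+1}),\qquad i<k.
\]
Thus $J$ is recovered from $J_k$ by taking preimages until a return domain appears. As $J_k$ is either $I_0$ or the entry domain of an endpoint, the claim follows.

List these return domains from left to right as $(\alpha_i,\beta_i)$, $1\le i\le j$, where $j\le\nu$. They contain every point of the orbit of $e$ in $I_0$, and the last one contains $e$. Put $\eta=\max_i(\alpha_i-\beta_{i-1})$. Since the domains are $\xi$-well inside $I_0$,
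\[
\beta_i-\beta_0\le(1+\xi^{-1})(\alpha_i-\beta_0)\le(1+\xi^{-1})(\beta_{i-1}-\beta_0+\eta).
\]
Hence $e-\beta_0<\beta_j-\beta_0\le\eta/\rho$, where $\rho^{-1}=\nu(1+\xi^{-1})^\nu$.

Choose $i$ with $\alpha_i-\beta_{i-1}=\eta$, and put $I=(\beta_{i-1},b)$. No positive iterate of an endpoint of $I$ lies in $I_0$, so $I$ is nice. The first return of $e$ to $I$ lies in $(\alpha_i,e)$, which gives the inequality.
\end{proof}

The next lemma converts this space into an interval of parameters.

\begin{lemma}\label{le:window}
There is $\delta>0$ with the following property. There are arbitrarily small $\mu>0$ such that the $g_\lambda$-orbit of $e$ leaves $D$ for every $\lambda\in(\mu,(1+\delta)\mu)$.
\end{lemma}

\begin{proof}
Enlarging $C$, we may assume that $c\le\partial_\lambda g_\lambda\le C$ with $c>0$, and that $g_\mu'\le(1+C\mu)g'$ for $\mu\ge0$. Choose $h>0$ smaller than the distances between the components of $D\cup\{0,1\}$. For each $s\in E$ whose orbit leaves $D$, we also require $h$ to be smaller than the distance to $D$ from the first iterate of $s$ outside $D$.

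Take $I=(a,b)$ and $n$ from Lemma \ref{le:space}. No constant below depends on $I$. Let $B_k$ be the component of $D$ containing $x_k$, and put $x_k(\lambda)=g_\lambda^k(e)$. We shall use the following fact.
\begin{enumerate}
\item[($**$)] If $1\le k\le n$, and $J\ni x_k$ is an interval with $G^{n-k}(J)\subset I$, then every point of $J$ visits $I$ for the first time at time $n-k$.
\end{enumerate}
Indeed, this is true of $x_k$. If it failed for another point, an earlier image of $J$ would contain a point of $\partial I$. That point would later enter $I$, which is impossible for a nice interval.

\emph{Step 1: the parameter $\mu$.} Let $\mu$ be the largest $\lambda\ge0$ such that $x_k(\lambda)\in B_k$ for all $k\le n$. It is positive, because $x_k\in\Int B_k$ for $k\geq1$. The functions $x_k(\lambda)$ increase, and $x_k(\mu)\ge x_k+c\mu$ for $1\le k\le n$. Hence $\mu\le(e-x_n)/c$, which tends to zero with $|I|$.

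For $1\le k\le n$, put $T_k=[x_k,x_k(\mu)]$ and $d_k=|T_k|$. Then $g(T_k)\subset T_{k+1}$ for $k<n$, and $T_n\subset I$. By ($**$), the $T_k$ are disjoint. Therefore
\begin{equation}\label{eq:sum}
\sum_{k=1}^nd_k\le1,\qquad n\mu\le1/c .
\end{equation}

\emph{Step 2: enclosing intervals.} We define $Y_k=[a_k,b_k]$ backwards, starting from
\[
Y_n=[(a+x_n)/2,\;e+h].
\]
For $1\le k<n$, let $Y_k^0=\{y\in B_k:g(y)\in Y_{k+1}\}$. Obtain $Y_k$ by attaching an interval of length $h$ at each endpoint of $B_k$ that belongs to $Y_k^0$. By induction, $T_k\subset\Int Y_k$. The set $Y_k\setminus B_k$ misses $D$ and lies within distance $h$ of $D$.

Call $k<n$ \emph{special} if $Y_k^0$ contains a point $s\in E$. By the choice of $h$, the orbit of $s$ never enters a set $Y_j\setminus B_j$. So it passes through $B_k,\dots,B_n$ and arrives in $Y_n\cap B_n\subset I$. Apply ($**$) to the interval between $s$ and $x_k$. It shows that $s$ determines $n-k$. Hence there are at most $\#E$ special indices. If $k$ is not special, then $g:Y_k\to Y_{k+1}$ is a diffeomorphism.

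Put $\gamma_k=[a_k,x_k,x_k(\mu),b_k]$. Lemma \ref{le:space} gives $\gamma_n\ge h\rho/(2+\rho)$. Recall that $g(x_k(\mu))\le x_{k+1}(\mu)$. If $k$ is not special, Lemma \ref{le:dist}(b) gives
\[
\gamma_k\ge e^{-Cd_k}\gamma_{k+1}.
\]
If $k$ is special, consider the two factors of $\gamma_k$ separately. A factor is at least $h$ if an interval was attached on its side. Otherwise, by Lemma \ref{le:dist}(a), it is at least $C^{-1}$ times the corresponding factor of $\gamma_{k+1}$. With \eqref{eq:sum}, we obtain a constant $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\gamma_k\ge\gamma,\qquad1\le k\le n .
\end{equation}

\emph{Step 3: parameters beyond $\mu$.} Let $0<\delta\le1$ and $\lambda\in(\mu,(1+\delta)\mu)$. Let $j\le n$ be the first index with $x_j(\lambda)\notin B_j$. For $1\le k\le j$, put
\[
\varepsilon_k=x_k(\lambda)-x_k(\mu),\qquad r_k=\frac{\varepsilon_k}{d_k+\varepsilon_k},\qquad q_k=[a_k,x_k,x_k(\mu),x_k(\lambda)].
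\]
By \eqref{eq:gamma}, both factors of $\gamma_k$ are at least $\gamma$. So $\gamma r_k\le q_k\le r_k$, and
\begin{equation}\label{eq:inside}
q_k<\gamma^2\ \Longrightarrow\ r_k<\gamma\ \Longrightarrow\ x_k(\lambda)\in Y_k .
\end{equation}
Initially, $q_1\le r_1\le C\delta/c$.

Suppose that $k<j$ and $x_k(\lambda)\in Y_k$. Let $\tilde d$ and $\tilde\varepsilon$ be the lengths of the $g$-images of $T_k$ and of $[x_k(\mu),x_k(\lambda)]$. Put $\tilde r=\tilde\varepsilon/(\tilde d+\tilde\varepsilon)$. We have
\[
d_{k+1}\ge\tilde d+c\mu,\qquad\varepsilon_{k+1}\le(1+C\mu)\tilde\varepsilon+C\delta\mu .
\]
A quotient of sums is at most the larger of the two quotients, so
\[
r_{k+1}\le\max\{(1+C\mu)\tilde r,\ C\delta/c\}.
\]
If $k$ is not special, the first factor of $q_{k+1}$ is at most that of the $g$-image of the quadruple defining $q_k$. The second factor of that image is $\tilde r$. Lemma \ref{le:dist}(b) then gives
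\[
q_{k+1}\le\max\{e^{C(\mu+d_k)}q_k,\ C\delta/c\}.
\]
If $k$ is special, Lemma \ref{le:dist}(a) gives $\tilde r\le Cr_k\le Cq_k/\gamma$. So the same bound holds with an extra factor $C/\gamma$.

By \eqref{eq:sum} and the bound on the number of special indices, these inequalities yield $q_k\le C_1\delta$ for as long as they apply, with $C_1$ independent of $I$ and $\delta$. Fix $\delta<\gamma^2/C_1$. By \eqref{eq:inside} and induction, $x_k(\lambda)\in Y_k$ for all $k\le j$. In particular $x_j(\lambda)\in Y_j\setminus B_j$, and this set misses $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:discrete}]
Among parameters for which $s\in E$ follows a given finite sequence of components, $g_\lambda^k(s)$ is strictly increasing in $\lambda$. So only countably many parameters have a connection. We discard these, and the endpoints of $\Lambda$. For the remaining parameters, periodic orbits avoid $E$.

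Along orbits in $\Int D$ we have $\partial_\lambda g_\lambda^q>0$. So the equation $g_\lambda^q(x)=x$ defines a smooth curve. Its non-hyperbolic points are the critical points of its projection to $\Lambda$. Sard's theorem gives (a).

Let $e$ be a right endpoint. Let $\mathcal B$ be the set of remaining parameters for which $g_\lambda$ is injective on $\Int D$ and $e$ is recurrent. By Lemma \ref{le:window}, no point of $\mathcal B$ is a Lebesgue density point of $\overline{\mathcal B}$. Hence $\mathcal B$ has measure zero. For left endpoints, reverse the directions of both $x$ and $\lambda$.
\end{proof}

\subsection{Generic vector fields}

We give the smooth vector fields on $\X$ the Whitney $C^\infty$ topology, in which residual sets are dense.

\begin{theorem}\label{th:generic}
Let $\X$, $S$ and $\Delta$ satisfy (H.1), (H.3) and (H.4). There is a residual set of smooth vector fields $f$ with the following property. If the trajectory of $x$ satisfies (C.1) and (C.2), then $\omega_H(x)$ is a periodic orbit. If this trajectory has infinitely many distinct impact points, then they converge to a stable cycle.
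\end{theorem}

\begin{proof}
Fix a pair $(N,V)$. Let $\mathcal U$ be the open set of vector fields for which it is a chart. For $f\in\mathcal U$, write $(\Theta_f|_N)^{-1}=(g_f,t_f)$ on $V$. The map $f\mapsto g_f$ from $\mathcal U$ to $C^\infty(V,S)$ is continuous. We claim that it is open.

Let $\tilde g$ be close to $g_f$. Then
\[
w\longmapsto\Theta_f(\tilde g(w),t_f(w))
\]
is close to the inclusion $V\to\X$. Extend it to a diffeomorphism $\Psi$ of $\X$ close to the identity. By (H.4), we can take $\Psi$ supported in a fixed compact neighborhood of $V$ that misses $\Delta(\pr N)$. The vector field $\tilde f$ with flow $\Psi^{-1}\circ\varphi_t\circ\Psi$ is close to $f$. On $N$ it satisfies $\Theta_{\tilde f}=\Psi^{-1}\circ\Theta_f$. Hence $g_{\tilde f}=\tilde g$, which proves the claim.

Consequently, a meagre set of backward maps comes from a meagre set of vector fields. If the chart has interval type, we discard those $f$ for which $g_f$ fails the conclusion of Lemma \ref{le:generic}.

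If $V$ contains circles, we discard those $f$ for which $g_f$ permutes some of them homeomorphically with a return map that has a dense orbit. This set is meagre too. Indeed, such a map either has a degenerate critical point or is a diffeomorphism on those circles, and Morse--Smale diffeomorphisms of the circle are open and dense \cite{dMvS}.

We do this for all pairs $(N,V)$, and also discard the fields that fail (H.5). A residual set remains. Let $f$ belong to it, and let $x$ satisfy (C.1) and (C.2). We may assume that $x$ has infinitely many distinct impact points, and apply Proposition \ref{pr:alt}.

Case (i) is excluded by Lemma \ref{le:traj} and the choice of $f$. So the chart can be taken of interval type. In case (iii), $g(e)$ would be a recurrent critical value, by Proposition \ref{pr:model}(d). This is also excluded. We are left with case (ii). The cycle is hyperbolic, and it contains no critical point because no critical value is recurrent. Lemma \ref{le:traj} completes the proof.
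\end{proof}

\subsection{Monotone families of resets}

Now $f$ and $S$ are fixed. Let $\Delta_\lambda:S\to\X\setminus S$ be jointly smooth, with $\lambda$ in an open interval, and let $P_\lambda$ be the return map. We call the family \emph{monotone} on an oriented open set $U\subset S$ if, for all $\lambda$ and all $z\in U$,
\begin{enumerate}
\item[(M.1)] $\det(f,\partial_z\Delta_\lambda)$ and $\det(f,\partial_\lambda\Delta_\lambda)$ are nonzero and have the same sign, where $f$ is evaluated at $\Delta_\lambda(z)$;
\item[(M.2)] $P_\lambda'(z)>0$ whenever $P_\lambda(z)$ lies in $U$ and is not a tangency point.
\end{enumerate}
Condition (M.1) says that the parameter pushes the reset point across the flow in a consistent direction. Condition (M.2) says that the returns preserve orientation.

\begin{theorem}\label{th:ae}
Assume (H.1)--(H.5), and let $\Delta_\lambda$ be monotone on $U$. Almost every $\lambda$ has the following property. If the trajectory of $x$ satisfies (C.1) and (C.2), and $K(x)\subset U$, then $\omega_H(x)$ is a periodic orbit or a Kronecker torus. In the first case, if there are infinitely many distinct impact points, then they converge to a stable cycle.
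\end{theorem}

\begin{proof}
Let $(N,V')$ be a chart of interval type for all $\lambda$ in a compact interval $\Lambda$ with rational endpoints, and suppose that $V'\cup\pr N\subset U$. We use coordinates that respect the orientation of $U$. Differentiating $\Theta_\lambda(g_\lambda(w),t_\lambda(w))=w$ gives
\[
\partial_\lambda g_\lambda=-\frac{\det(f,\partial_\lambda\Delta_\lambda)}{\det(f,\partial_z\Delta_\lambda)}<0 .
\]
The differential of the first integral $\pr\circ\Theta_\lambda^{-1}$ is a nowhere vanishing multiple of $\det(f,\cdot)$. Hence
\[
g_\lambda'(w)=m(\lambda,w)\det(f(w),\partial_w),\qquad m\neq0 .
\]
Let $D'\subset V'$ be a finite union of arcs on each of which $g_\lambda$ increases, for one value of $\lambda$. The two formulas and (H.5) show that Theorem \ref{th:discrete} applies on $D'$, after $\lambda$ is replaced by $-\lambda$.

We consider only sets $D'$ whose endpoints are rational or lie on forward orbits of tangency points. These points form a countable subset of $S$ that does not depend on $\lambda$. So there are countably many choices of $(N,V',\Lambda,D')$. Discard the union of their exceptional null sets.

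Let $\lambda$ be a remaining parameter, and let $x$ be as in the statement, with infinitely many distinct impact points. If $K=K(x)$ contains a circle, Lemma \ref{le:traj} gives a Kronecker torus. Otherwise, take $(N,V)$ and $D$ from Proposition \ref{pr:model}, of interval type and with $\pr N\subset U$. Choose a rational neighborhood $V'\subset V\cap U$ of $K$. Let $D'$ be $D\cap V'$ with its isolated points removed.

By Proposition \ref{pr:model}(b) and (M.2), $g_\lambda$ is injective on $\Int D'$ and increases on each component. So the conclusions of Theorem \ref{th:discrete} hold on $D'$. Near $K$, the sets $D$ and $D'$ coincide. Thus case (iii) of Proposition \ref{pr:alt} is excluded, and the cycle in case (ii) is hyperbolic and has no critical point. Lemma \ref{le:traj} completes the proof.
\end{proof}

\begin{remark}
The two examples of \cite{CBC} mark the limits of these theorems. The horseshoes of the logistic example survive small perturbations, so (C.2) cannot be dropped. Composing the reset of the Kronecker example with a rotation through the angle $\lambda$ gives a monotone family with a torus for all but countably many $\lambda$. So tori cannot be omitted from Theorem \ref{th:ae}.
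\end{remark}

\section{Stability and Number of Periodic Orbits}\label{sec:stab}

Clark, Bloch and Colombo \cite{CBC} express the multiplier of a transverse cycle through the reset, the impact angles and the divergence of $f$. The theorems above show that their linear test is typically conclusive: under (C.1) and (C.2), a cycle that attracts infinitely many distinct impacts of a trajectory is transverse and has multiplier of modulus less than one. The same arguments give finiteness.

\begin{corollary}\label{co:finite}
Take $f$ in the residual set of Theorem \ref{th:generic}, or $\lambda$ in the set of full measure of Theorem \ref{th:ae}. Let $F\subset\X$ be a compact set without zeros of $f$. Let $Q\subset S$ be a compact set near which $P$ is injective and $\Delta$ is transverse, with $Q\subset U$ in the second case. Then only finitely many cycles in $Q$ have all their flights in $F$.
\end{corollary}

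\begin{proof}
Otherwise the union $Z$ of these cycles is admissible, and $K\subset Q$. Case (iii) of Proposition \ref{pr:alt} is excluded as in the proofs above. In case (i), the union of the circles of $K$ is open in $S$ and invariant under $P$, so it contains a cycle. Thus in every case $K\cap\Int D$ contains a cycle $M$.

Restrict the chart to small boxes and arcs around $M$. The restriction has interval type, so $M$ is hyperbolic and has no critical point. Hence $M$ attracts a neighborhood of itself under either $P$ or $g$. By Proposition \ref{pr:model}(a), all but finitely many cycles in $Z$ are periodic under both maps. They therefore cannot accumulate on $M$, which contradicts $M\subset K$.
\end{proof}

\section{Application: A Particle Among Obstacles}\label{sec:app}

Let $\X=\R^2$ and $f=(1,0)$. Let $S$ consist of a wall $\{x=\ell\}$ and the boundaries of finitely many disjoint closed discs in $\{0<x<\ell\}$. Assume that no horizontal line is tangent to two of the discs. A particle that hits $S$ at $z$ is put back at
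\[
\Delta(z)=(0,\psi(z)),
\]
where $\psi:S\to\R$ is smooth. Let $Q$ be the closure of the part of $S$ that is reached from $\{0\}\times[0,1]$. Assume that $\psi$ maps $Q$ injectively into $(0,1)$, and that $\psi'\neq0$ on $Q$.

The set $Q$ is a finite union of disjoint arcs. The function $\psi$ can arrange their images in any order and with any orientations. So the successive heights of the particle are governed by a nonlinear interval exchange with gaps, whose signed permutation is arbitrary. Its derivative is infinite at each visible tangency.

Every trajectory starting on $\{0\}\times[0,1]$ satisfies (C.1) and (C.2). This remains true for nearby vector fields, since the impacts stay near $Q$ and no orbit meets $\{x=0\}$ twice. Theorem \ref{th:generic} and Corollary \ref{co:finite} show that, for a generic vector field near $(1,0)$, each of these trajectories converges to one of finitely many periodic orbits.

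Suppose in addition that $\psi$ increases with height on each arc of $Q$. Orient a neighborhood of $Q$ by $\psi$. The family $\Delta_\lambda=(0,\psi+\lambda)$ is then monotone, locally in $\lambda$, as long as $\psi(Q)+\lambda\subset(0,1)$. Since $Q$ contains no circle, Theorem \ref{th:ae} gives the same conclusion for the unperturbed field and almost every such $\lambda$.

Our last example shows that the exceptional set in Theorem \ref{th:ae} can be uncountable.

\begin{example}
Let $\X=\R\times(-2,2)$ and $f=(1,0)$. Let $S$ consist of the parabola $y=-(x-3)^2$ and the wall $x=5$. For $-1<\lambda<0$, put $\Delta_\lambda=(0,\lambda+x/3)$ on the parabola and $\Delta_\lambda=(0,\lambda+y/3)$ on the wall. The heights evolve on $[\lambda,\lambda+1]$ by
\[
y\longmapsto\begin{cases}\lambda+1-\tfrac13\sqrt{-y},&y\le0,\\ \lambda+\tfrac13y,&y>0.\end{cases}
\]
The hypotheses of Theorem \ref{th:ae} hold near the arcs that are hit.

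After the ends of the interval are identified, this is a circle map with a strictly increasing lift and one jump. Its rotation number is continuous in $\lambda$ \cite[Theorem 5.8]{RT}. For $\lambda\le-35/36$ there is a fixed point, so the rotation number is an integer. For $\lambda=-1/2$ the two branches alternate, so it is $1/2$ modulo $1$. It is therefore irrational for uncountably many $\lambda$. For these parameters, the limit sets of the trajectories considered are not periodic. They are not Kronecker tori either, since $S$ contains no circle.
\end{example}

\appendix
\section{Results from Planar and One-Dimensional Dynamics}\label{app}

\begin{theorem}[Poincar\'e--Bendixson, \cite{Perko}]\label{th:classical}
If a forward orbit of a $C^1$ planar vector field stays in a compact subset of its domain, and its limit set contains no equilibrium, then the limit set is a closed orbit.
\end{theorem}

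Let $\mathcal G$ be the class of smooth maps $G:[0,1]\to[0,1]$ with $G(\{0,1\})\subset\{0,1\}$ whose critical points are interior and have finite order. Suppose that a map with values in $(0,1)$ is smooth near a finite union of compact intervals in $(0,1)$, and that its critical points on this union have finite order. Then its restriction to the union extends to a member of $\mathcal G$: interpolate using only nondegenerate critical points.

An interval is \emph{wandering} if its iterates are pairwise disjoint and do not converge to a periodic orbit.

\begin{theorem}[{\cite[Chapter IV, Theorem A]{dMvS}; see also \cite{SV}}]\label{th:wander}
A map in $\mathcal G$ has no wandering interval.
\end{theorem}

An open interval $I$ is \emph{nice} if no iterate of a point of $\partial I$ lies in $I$. Its \emph{entry domains} are the components of $\bigcup_{k\ge1}G^{-k}(I)$. The first entry time is constant on each of them, and no positive iterate of their endpoints lies in $I$. Each entry domain is either disjoint from $I$ or contained in it, and in the second case it is a \emph{return domain}. An interval $J$ is \emph{$\xi$-well inside} $I$ if both components of $I\setminus J$ have length at least $\xi|J|$.

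A point is \emph{solenoidal} if it lies in a nested sequence of cycles of periodic intervals whose periods tend to infinity. By Theorem \ref{th:wander}, the largest length of an interval in these cycles tends to zero.

\begin{theorem}[van Strien--Vargas \cite{SV}]\label{th:bounds}
Let $G\in\mathcal G$, and let $x$ be a recurrent point that is neither periodic nor solenoidal. Then there is $\xi>0$ such that $x$ lies in arbitrarily small nice intervals $I$ all of whose return domains are $\xi$-well inside $I$.
\end{theorem}

This form of the real bounds is obtained by combining Propositions 15 and 16 of \cite{BJ}, numbered as in the arXiv version.

\begin{theorem}[Kozlovski--Shen--van Strien \cite{KSS}]\label{th:kss}
Hyperbolic maps are dense among the $C^\infty$ maps of a compact interval, in the $C^\infty$ topology. Every critical point of a hyperbolic map lies in the basin of a hyperbolic attracting periodic orbit.
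\end{theorem}

\end{document}
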